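# Global F-Designs for Locally Linear Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth non-linear model is close to linear on each small region of its parameter space, and each region has an inexpensive G-optimal design. We ask how much more it costs to design for the whole model at once. Suppose that a class lies within $\epsilon$ of a union of $N$ subspaces of fixed dimension. We show that its F-condition number at regularization $\epsilon_0$ is at most $N+\epsilon^2/\epsilon_0$, up to a subpolynomial factor. The available arguments lose a factor $N$ in one of the two terms. As a consequence, the worst-case F-condition number of a $p$-parameter model that is $\beta$-smooth in its parameter is $\epsilon_0^{-p/(2\beta+p)+o(1)}$, with no assumption on the design space. For $\beta\le1$ we determine it up to constants. The greedy design algorithm attains the optimal exponent. In regression and contextual bandits, the resulting non-adaptive design has error $n^{-\beta/(2\beta+p)+o(1)}$, and no sequential design improves this exponent in the worst case.

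## 1. Introduction

Experimental design for non-linear regression usually proceeds by linearization (Pronzato & Pázman, 2013). The experimenter guesses the parameter, replaces the model by its tangent space at the guess, and applies the linear theory. Agarwal, Qian, Rakhlin and Zhang (2024) proposed a criterion that needs no guess. Their *F-condition number* measures how well a single design detects the difference between any two functions of the class.

They evaluate this quantity for functions that are smooth in the *input*. The models of classical non-linear design are smooth in the *parameter*, and may depend on the input in an arbitrary way. Such a model is covered by some number $N$ of patches, each nearly linear. This suggests a question.

> *Does a global design cost much more than the local designs together?*

If one of the two functions to be compared is known, a mixture of $N$ linear designs suffices, one for each possible location of the other function. A global design must serve all $N^2$ pairs of patches, and mixing the designs of the individual patches does not accomplish this. For instance, on a design space of two points, the G-optimal designs for the lines spanned by $(1,0)$ and $(1,1/2)$ both sit on the first point, where the two functions agree.

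There are two direct remedies. One design for each pair of patches costs $N^2$. One design for the span of all patches costs $N$, but amplifies the linearization error by $\sqrt N$, a loss that is unavoidable for general subspaces (Du et al., 2020; Lattimore et al., 2020). We show that both losses can be avoided simultaneously.

| Design | $N$ patches of dimension $d$ and error $\epsilon$ | $\beta$-smooth model with $p$ parameters | Uniform error from $n$ samples |
|---|---|---|---|
| G-design for each pair | $d(N^2+\epsilon^2/\epsilon_0)$ | $\epsilon_0^{-p/(\beta+p)}$ | $n^{-\beta/(2\beta+2p)}$ |
| G-design for the span | $Nd(1+\epsilon^2/\epsilon_0)$ | $\epsilon_0^{-p/(2\beta)}$ | $n^{-(2\beta-p)/(4\beta)}$ |
| **This paper** | $\Gamma\cdot(N+\epsilon^2/\epsilon_0)$ | $\epsilon_0^{-p/(2\beta+p)}$ | $n^{-\beta/(2\beta+p)}$ |

Table 1. Bounds on the F-condition number (middle columns) and the regression rates they imply. For fixed $d$, the factor $\Gamma$ is $(N/\epsilon_0)^{o(1)}$. The last two columns omit subpolynomial factors. The exponents in the last row are optimal.

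Our contributions are as follows.

- We prove a **local-to-global bound** on the F-condition number of any class near a union of subspaces (Theorem 3.2). We also show that its subpolynomial overhead cannot be replaced by a polynomial in $d$ and $\log(N/\epsilon_0)$.
- We determine the worst-case exponents of the F-condition number and of the eluder dimension for **smooth parametric models**, for all $\beta$ and $p$. For $\beta\le1$ we find the exact order of the F-condition number, which includes a logarithmic factor.
- We show that the **greedy algorithm** of Agarwal et al. (2024) attains the local-to-global bound without being given the patches.
- We obtain optimal exponents for **uniform regression** and **pure exploration in contextual bandits** with non-adaptive data collection.

Related work is discussed in Appendix A.

## 2. Preliminaries

The design space $\mathcal X$ is finite, and no upper bound depends on its size. The class $\mathcal F$ consists of functions from $\mathcal X$ to $[-1,1]$ and may be infinite. We write $\mathcal{DF}=\mathcal F-\mathcal F$.

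**F-design.** For a distribution $\rho$ on $\mathcal X$ and $\epsilon_0\in(0,1]$, Agarwal et al. (2024) define

$$
\mathcal V(\mathcal F,\rho;\epsilon_0)=\sup_{h\in\mathcal{DF}}\frac{\|h\|_\infty^2}{\epsilon_0+\|h\|_\rho^2},
\qquad
\mathcal V^*(\mathcal F;\epsilon_0)=\min_\rho\mathcal V(\mathcal F,\rho;\epsilon_0),
$$

where $\|h\|_\rho^2=\mathbb E_{x\sim\rho}h(x)^2$. If $\mathcal{DF}$ contains $\Delta\mathbb 1_x$ for $m$ different points $x$, then every design gives one of these points mass at most $1/m$. Hence

$$
\mathcal V^*(\mathcal F;\epsilon_0)\ge\frac{\Delta^2}{\epsilon_0+\Delta^2/m}.\tag{1}
$$

**G-optimal design.** Every $q$-dimensional subspace $E\subset\mathbb R^{\mathcal X}$ has a design $\rho$ with $\|g\|_\infty\le\sqrt q\,\|g\|_\rho$ for all $g\in E$ (Kiefer & Wolfowitz, 1960). A function $h$ within uniform distance $2\epsilon$ of $E$ therefore satisfies

$$
\|h\|_\infty\le\sqrt q\,(\|h\|_\rho+2\epsilon)+2\epsilon.\tag{2}
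$$

**Eluder dimension.** Following Russo & Van Roy (2013), $\mathrm{dimE}(\mathcal F;\delta)$ is the greatest length of a sequence $(x_t,h_t)\in\mathcal X\times\mathcal{DF}$ such that, for some $\delta'\ge\delta$ and all $t$, we have $|h_t(x_t)|>\delta'$ and $\sum_{s<t}h_t(x_s)^2\le\delta'^2$.

**Notation.** We write $\mathbb 1_x$ for the indicator of $x$, $\mathbb B$ for the unit ball of $\|\cdot\|_\infty$, and $\operatorname{absconv}A$ for the convex hull of $A\cup-A\cup\{0\}$. Logarithms are natural unless a base is shown. In statements about smooth models, constants may depend on $p$ and $\beta$.

## 3. F-Design for Locally Linear Classes

We state the general bound in Section 3.1, specialize it in Section 3.2, and turn to the eluder dimension in Section 3.3.

### 3.1. The Cost of a Global Design

**Definition 3.1.** A class $\mathcal F$ is *$(N,d,\epsilon)$-linear* if there are subspaces $E_1,\dots,E_N\subset\mathbb R^{\mathcal X}$, each of dimension at most $d$, such that every $f\in\mathcal F$ is within uniform distance $\epsilon$ of one of them. We always take $d\ge1$.

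The first row of Table 1 follows by applying (2) to each $E_u+E_v$ and mixing the designs. The second follows by applying (2) to $E_1+\dots+E_N$.

For $u\in(0,1]$ and a sufficiently large absolute constant $C$, put

$$
\Gamma(N,d,u)=\exp\!\big(C\,(dL^2\log L)^{1/3}\big),\qquad L=\log(32N/u).
$$

This is $(N/u)^{o(1)}$ whenever $d=o(L/\log L)$.

**Theorem 3.2.** *Every $(N,d,\epsilon)$-linear class satisfies*

$$
\mathcal V^*(\mathcal F;\epsilon_0)\le\Gamma(N,d,\epsilon_0)\left(N+\frac{\epsilon^2}{\epsilon_0}\right).
$$

We derive this from the constructive Theorem 4.1. By (1), both terms are needed: consider $N$ indicator functions together with zero, or the ball $\epsilon\mathbb B$ on a large design space. Some overhead is needed as well.

**Proposition 3.3.** *For every integer $g\ge1$ there are an $(N,23g,\epsilon)$-linear class and an $\epsilon_0$ with $\log(N/\epsilon_0)=\mathcal O(g^2)$ such that*

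$$
\mathcal V^*(\mathcal F;\epsilon_0)\ge\frac{4^g}{12}\left(N+\frac{\epsilon^2}{\epsilon_0}\right).
$$

Thus no polynomial in $d$ and $L$ can replace $\Gamma$. The main ingredient of Theorem 3.2 is a statement about nearly triangular matrices.

**Theorem 3.4** (Triangular systems). *There is an absolute constant $C_1$ with the following property. Let $R\ge1$, $L=\log(8NR)$ and $\Lambda=\exp(C_1(dL^2\log L)^{1/3})$. Let $a_1,b_1,\dots,a_m,b_m\in R\mathbb B$ lie in a union of $N$ subspaces of dimension at most $d$, and put $h_i=a_i-b_i$. If there are points $x_1,\dots,x_m$ with*

$$
|h_i(x_i)|\ge1,\qquad |h_j(x_i)|\le1/\Lambda\quad\text{for all }j<i,
$$

*then $m\le N\Lambda$.*

Rank alone cannot give this conclusion, since a matrix within $1/\Lambda$ of the $m\times m$ identity can have rank $\mathcal O(\Lambda^2\log m)$ (Alon, 2009). The proof uses the fact that each $h_i$ involves only two subspaces, so that it can be viewed as an edge of a graph.

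We move from each endpoint to a nearby landmark, using earlier edges and short steps inside the subspaces. The short steps sum to half of a signed average of other nearby endpoints, so repeating the move makes the remainder decay geometrically. At a scale where neighborhoods grow slowly, a few landmarks serve many edges. Modulo earlier edges, these all lie near one low-dimensional space, which triangularity forbids. The use of landmarks comes from Thorup & Zwick (2005). Deducing a dimension bound from slow growth is an idea of Colding & Minicozzi (1997) and Kleiner (2010).

### 3.2. Examples of Locally Linear Classes

**Example 1** (Covers). A class covered by $N$ uniform balls of radius $\epsilon$ is $(N,1,\epsilon)$-linear. In this case a theorem on electrical flows, due to Gurel-Gurevich et al. (2026), leads to a sharper bound.

**Theorem 3.5.** *If $\mathcal F$ is covered by $N$ uniform balls of radius $\epsilon$, then*

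$$
\sqrt{\mathcal V^*(\mathcal F;\epsilon_0)}\le\sqrt{N-1}+(2+4\log N)\,\frac{\epsilon}{\sqrt{\epsilon_0}}.
$$

Theorem 3.2 of Agarwal et al. (2024) uses the covering number of $\mathcal{DF}$, which can be of order $N^2$.

**Example 2** (Smooth parametric models). Let $\beta>0$ and $\ell=\lceil\beta\rceil-1$. We call $\mathcal F=\{f_\theta:\theta\in[0,1]^p\}$ a *$\beta$-smooth model* if, for every $x$, the map $\theta\mapsto f_\theta(x)$ has two properties:

- Its partial derivatives of orders $0,\dots,\ell$ are bounded by $1$.
- Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$ for the norm $\|\cdot\|_\infty$.

We assume neither identifiability nor any regularity in $x$.

Divide the parameter space into cubes of side $1/\kappa$. By Taylor's theorem, each cube is approximated by the span of the derivatives $\partial^\alpha_\theta f_\theta$, $|\alpha|\le\ell$, at its center. So the model is

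$$
\Big(\kappa^p,\ \tbinom{p+\ell}{p},\ \mathcal O(\kappa^{-\beta})\Big)\text{-linear for every integer }\kappa\ge1.\tag{3}
$$

Write $\omega(u)=\exp\big(C_{p,\beta}(\log^2(1/u)\log\log(1/u))^{1/3}\big)=u^{-o(1)}$, with $C_{p,\beta}$ sufficiently large.

**Theorem 3.6.** *For all sufficiently small $\epsilon_0$,*

$$
c\left(\frac{\log^2(1/\epsilon_0)}{\epsilon_0}\right)^{\frac p{2\beta+p}}
\le\ \sup_{\mathcal F}\mathcal V^*(\mathcal F;\epsilon_0)\ \le\
\omega(\epsilon_0)\,\epsilon_0^{-\frac p{2\beta+p}},
$$

*where $c>0$ and the supremum is over all $\beta$-smooth models with $p$ parameters on all finite design spaces. For $\beta\le1$, the lower bound is tight up to a constant factor.*

For functions that are $\beta$-smooth in a $p$-dimensional input, Agarwal et al. (2024) obtain $\Theta(\epsilon_0^{-p/(2\beta+p)})$. Smoothness in the parameter gives the same exponent, but the worst case is larger by an unbounded factor.

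### 3.3. Consequences for the Eluder Dimension

The eluder dimension also involves all pairs of functions, and the same saving applies to it.

**Theorem 3.7.** *Let $\delta\in(0,1]$ and $\Gamma=\Gamma(N,d,\delta)$. If $\mathcal F$ is $(N,d,\delta/\sqrt\Gamma)$-linear, then $\mathrm{dimE}(\mathcal F;\delta)\le\Gamma N$. Over $\beta$-smooth models with $p$ parameters, for all sufficiently small $\delta$,*

$$
c\left(\frac{\log(1/\delta)}{\delta}\right)^{p/\beta}\le\ \sup_{\mathcal F}\mathrm{dimE}(\mathcal F;\delta)\ \le\ \omega(\delta)\,\delta^{-p/\beta}.
$$

Treating $\mathcal{DF}$ as a model with $2p$ parameters would give the exponent $2p/\beta$.

## 4. Computational Properties

The following procedure is Algorithm 1 of Agarwal et al. (2024). Each iteration makes one call to their argmax oracle.

**Algorithm 1** (Greedy design). Given $T$ and $\epsilon_0$, for $t=1,\dots,T$ choose

$$
x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \sup_{h\in\mathcal{DF}}\frac{h(x)^2}{T\epsilon_0+\sum_{s<t}h(x_s)^2}.
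$$

Return the empirical distribution $\rho_T$ of $x_1,\dots,x_T$.

**Theorem 4.1.** *If $\mathcal F$ is $(N,d,\epsilon)$-linear and $T=\lfloor\Gamma(N,d,\epsilon_0)(N+\epsilon^2/\epsilon_0)\rfloor$, then $\mathcal V(\mathcal F,\rho_T;\epsilon_0)\le T$.*

So the bound of Theorem 3.2 also controls the support size and the number of oracle calls. The subspaces enter only in the analysis.

## 5. Applications

### 5.1. Uniform Error in Non-linear Regression

Querying $x$ returns a response $y\in[-1,1]$ with mean $f^*(x)$, where $f^*$ belongs to a known $\beta$-smooth model with $p$ parameters. We run Algorithm 1 with $\epsilon_0=1/n$, taking $T$ from Theorem 4.1 and (3) with $\kappa=\lceil n^{1/(2\beta+p)}\rceil$. We then draw $n$ independent queries from $\rho_T$. Let $\widehat f$ minimize the empirical squared loss over a smallest $n^{-1/2}$-net of $\mathcal F$ in the uniform norm.

**Theorem 5.1.** *This estimator satisfies*

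$$
\mathbb E\|\widehat f-f^*\|_\infty\le n^{-\frac\beta{2\beta+p}+o(1)}.
$$

*For every large $n$, there is a $\beta$-smooth model with $p$ parameters on which every sequential design and estimator has worst-case expected error $\Omega(n^{-\beta/(2\beta+p)})$.*

This is the exponent of nonparametric regression (Stone, 1982), with the number of parameters in place of the input dimension.

### 5.2. Pure Exploration for Contextual Bandits

Contexts $z$ are drawn independently from an unknown distribution, and action $a$ yields a reward in $[-1,1]$ with mean $f^*(z,a)$. Assume that $f^*$ belongs to a $\beta$-smooth model on context–action pairs. In each of $n$ rounds, sample an action from the design of Section 5.1 for the class $\{f(z,\cdot):f\in\mathcal F\}$. Fit $\widehat f$ as above, and let $\widehat\pi$ be its greedy policy.

**Theorem 5.2.** *The policy satisfies*

$$
\mathbb E\Big[\max_a f^*(z,a)-f^*(z,\widehat\pi(z))\Big]\le n^{-\frac\beta{2\beta+p}+o(1)}.
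$$

*For every large $n$, there is a $\beta$-smooth model with $p$ parameters and a single context on which every algorithm has worst-case expected suboptimality $\Omega(n^{-\beta/(2\beta+p)})$.*

The exploration policy is fixed before any reward is observed.

## 6. Discussion

A global F-design costs little more than the local designs together. We leave two questions open.

**The exact overhead.** For $\beta>1$, Theorem 3.6 leaves a gap between a power of the logarithm and $\omega$. Proposition 3.3 excludes a polylogarithmic overhead when $d$ grows, but not when $d$ is fixed.

**Patches of larger dimension.** Our overhead is subpolynomial for $d=o(L/\log L)$. We do not know whether a bound of the form $\mathrm{poly}(d)\,(N/\epsilon_0)^{o(1)}$ holds for all $d$.

## A. Related Works

**Global criteria in non-linear design.** Pázman & Pronzato (2014) observe that a locally optimal design can confuse distant parameters, and propose extended criteria that prevent this. Braess & Dette (2007) show that maximin and Bayesian designs can need arbitrarily many support points. The closest work to ours is Agarwal et al. (2024), from which we take the criterion, the algorithm, and the reductions used in Section 5. Their patchwise constructions divide the input space. Differences are then linear on each patch, so pairs of patches do not arise.

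**Approximately linear classes.** Du et al. (2020) and Lattimore et al. (2020) study the square-root amplification in (2). Krieg et al. (2024) obtain the corresponding sharp bound for sampling recovery in the uniform norm. These results use one subspace and lead to the second row of Table 1. Definition 3.1 expresses a bound on the nonlinear width of Temlyakov (1998).

**Distinguishing all pairs.** Kamath et al. (2025) find $\widetilde{\mathcal O}(N^{3/2})$ non-adaptive tests that witness all distances among $N$ distributions up to a constant factor. Graph spanners (Althöfer et al., 1993) likewise replace all pairs by few edges, at the price of longer paths. Both concern finitely many points. In our setting, consecutive edges of a path meet a subspace in different vectors, so the differences do not telescope. Controlling these mismatches is the main task in Theorem 3.4.

**Eluder dimension.** Standard bounds concern generalized linear classes (Russo & Van Roy, 2013; Li et al., 2022) and kernel classes (Huang et al., 2021). Theorem 3.7 needs only local linear approximations.

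## B. Technical Tools

### B.1. Maximal Determinants

Let $E\subset\mathbb R^{\mathcal X}$ have dimension $q\ge1$, and fix coordinates on it. For a symmetric convex body $K\subset E$, let $\det K$ be the maximum of $|\det(w_1,\dots,w_q)|$ over $w_1,\dots,w_q\in K$. A maximizer is a *maximal basis*; this is the barycentric spanner of Awerbuch & Kleinberg (2008). For bodies $K\subset K'$ we use two facts.

- **(D1)** By Cramer's rule, the coordinates of any $y\in K'$ in a maximal basis of $K$ are at most $\det K'/\det K$ in absolute value.
- **(D2)** If $K\supset\sigma\mathbb B\cap E$ and $K'\subset R\mathbb B$, then $\det K'/\det K\le(R/\sigma)^q$.

**Lemma B.1.** *Let $0<\sigma\le R$, and let $w_1,\dots,w_n\in R\mathbb B$ lie in a subspace $E$ of dimension at most $q$. If $|w_i(x_i)|>2q\sigma$ and $|w_j(x_i)|\le\sigma$ for all $j<i$, then $n\le q\log_2(R/\sigma)$.*

**Proof.** We may assume $n\ge1$, so that $E\ne\{0\}$. Let $K_i=\operatorname{absconv}(\{w_j:j<i\}\cup(\sigma\mathbb B\cap E))$. Every element of $K_i$ has absolute value at most $\sigma$ at $x_i$. Hence $w_i$ has a coordinate of absolute value greater than $2$ in a maximal basis of $K_i$. By (D1), $\det K_{i+1}>2\det K_i$. Now apply (D2). □

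### B.2. Localization of Electrical Flows

Consider a multigraph on $N$ vertices with edges $e=(u_e,v_e)$ and conductances $c_e>0$. Put

$$
\xi_e=\sqrt{c_e}\,(\mathbb 1_{u_e}-\mathbb 1_{v_e}),\qquad A=\sum_e\xi_e\xi_e^\top,\qquad\Pi_{ee'}=\xi_e^\top A^\dagger\xi_{e'}.
$$

Then $\Pi$ is the orthogonal projection onto $\{(\xi_e^\top\psi)_e:\psi\in\mathbb R^N\}$, and its rank is at most $N-1$. The next bound is due to Gurel-Gurevich et al. (2026), who improved the $\mathcal O(\log^2N)$ bound of Schild et al. (2018). We reproduce the entropy argument to keep the paper self-contained.

**Lemma B.2.** *For every positive probability vector $\nu$ on the edges, $\sum_{e,e'}\sqrt{\nu_e\nu_{e'}}\,|\Pi_{ee'}|\le2\log N$.*

**Proof.** Discard isolated vertices. Let $\mu$ be the law of a uniformly chosen endpoint of an edge drawn from $\nu$, and let $M=\operatorname{diag}\mu$. The vector $\phi^u_t=e^{-tM^{-1}A}M^{-1}\mathbb 1_u$ is a probability density with respect to $\mu$. We have $\sum_u\mu_u\phi_t^u(\phi_t^u)^\top=e^{-2tM^{-1}A}M^{-1}$. Since each $\xi_e$ lies in the range of $A$, integration gives

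$$
\Pi_{ee'}=2\sum_u\mu_u\int_0^\infty(\xi_e^\top\phi_t^u)(\xi_{e'}^\top\phi_t^u)\,dt.
$$

For $t>0$, the density $\phi=\phi_t^u$ is positive on the component of $u$ and zero elsewhere, and we restrict the next sums to that component. Cauchy–Schwarz and the inequality $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$ yield

$$
\Big(\sum_e\sqrt{\nu_e}\,|\xi_e^\top\phi|\Big)^2
\le\Big(\sum_v\mu_v\phi(v)\Big)\,\phi^\top A\log\phi
=-\frac{d}{dt}\sum_v\mu_v\phi(v)\log\phi(v).
$$

The last sum starts at $\log(1/\mu_u)$ and stays nonnegative. The quantity in the lemma is therefore at most $2\sum_u\mu_u\log(1/\mu_u)\le2\log N$. □

### B.3. Least Squares

**Lemma B.3** (Györfi et al., 2002, Theorem 7.1). *Let $\widehat f$ minimize the empirical squared loss on $n$ i.i.d. samples over a finite class $\mathcal G$, with functions and responses bounded by $1$. If $\rho$ is the input law and $f^*$ is the regression function, then*

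$$
\mathbb E\|\widehat f-f^*\|_\rho^2\le2\min_{f\in\mathcal G}\|f-f^*\|_\rho^2+\mathcal O\big((1+\log|\mathcal G|)/n\big).
$$

## C. Proofs from Section 3

### C.1. Triangular Systems

Fix a system as in Theorem 3.4. Put $\tau=1/\Lambda$ and $k=\lceil\log_2(R/\tau)\rceil$. For large $C_1$ we have $k\ge2$.

Each index $i$ has two *ends*, which are labeled copies of $a_i$ and $b_i$. Different ends count as different objects even if they are equal as vectors. A *configuration* $(S,\mathcal Q)$ consists of a set $S\subset[m]$ and a partition $\mathcal Q$ of its ends into *cells*, each spanning a space of dimension at most $d$. A *step* moves between two ends that have the same index or lie in the same cell.

For an end $y$ of index $i$, let $B(y,r)$ be the set of ends reachable from $y$ by a walk of at most $r$ steps in which every end after the first has index less than $i$. This set contains $y$. It can only shrink when indices are removed or the partition is refined. Also,

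$$
y\in B(y^*,r')\quad\Longrightarrow\quad B(y,r)\subset B(y^*,r'+r).\tag{4}
$$

An index is *$(r,v)$-light* if at least one of its ends has $|B(y,r)|\le v$. A configuration is $(r,v)$-light if all its indices are.

**Lemma C.1** (Refinement). *Let $(S,\mathcal Q)$ have at most $n$ cells, and let $r\ge1$ be an integer. For an end $y$, let $K(y)$ be the absolute convex hull of $\tau\mathbb B$ and the ends of smaller index in the $\mathcal Q$-cell of $y$. There is a refinement of $\mathcal Q$ with at most $4dk(8dr)^dn$ cells in which any two ends $y,y'$ of the same cell satisfy*

$$
y-y'\in\tfrac1{2r}K(y).
$$

**Proof.** Fix a cell $Q$ with span $E$. If $E=\{0\}$, leave it unchanged. Otherwise, for $1\le i\le m+1$, let $K_i$ be the absolute convex hull of $\tau\mathbb B\cap E$ and the ends in $Q$ of index less than $i$. Define the *phase* of $i$ to be $\lfloor\log_2(\det K_i/\det K_1)\rfloor$. It is nondecreasing in $i$, and lies in $\{0,\dots,dk\}$ by (D2).

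If $i$ and $i+1$ have different phases, make each end of index $i$ in $Q$ a singleton cell. This creates at most $2dk$ cells.

Now fix a phase, let $i_0$ be its first index, and choose a maximal basis of $K_{i_0}$. A remaining end whose index $i$ is in this phase lies in $K_{i+1}$, and $\det K_{i+1}<2\det K_{i_0}$. By (D1), its coordinates lie in $(-2,2)$. Group these ends by a coordinate grid of side $1/(2dr)$, which gives at most $(8dr)^d$ groups. Two ends $y,y'$ of one group differ by an element of $\frac1{2r}K_{i_0}$, and $K_{i_0}\subset K(y)$.

In total, $Q$ is divided into at most $2dk+(dk+1)(8dr)^d\le4dk(8dr)^d$ cells. □

**Lemma C.2** (Dichotomy). *Let $D\ge1$ and $q=\lceil D\log(2mk)\rceil$, and let $r\ge1$ be an integer with $20qr\tau<1$. Suppose that $(S,\mathcal Q)$ is a nonempty $(2kr,v)$-light configuration with at most $n$ cells. Then at least one of the following holds.*

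1. *$|S|\le4qkn$.*
2. *There is an $(r,v/D)$-light configuration with at least $|S|/(2k)$ indices and at most $4dk(8dr)^dn$ cells.*

**Proof.** *Step 1: removing light indices.* Let $S_0=S$. For $0\le s<k$, restrict $\mathcal Q$ to $S_s$, and let $\mathcal Q_s$ be the refinement of this restriction given by Lemma C.1. Write $B_s$ for balls in $(S_s,\mathcal Q_s)$ and $B$ for balls in $(S,\mathcal Q)$. Let $S_{s+1}$ consist of the indices that are not $(r,v/D)$-light in $(S_s,\mathcal Q_s)$.

If some $S_s\setminus S_{s+1}$ has at least $|S|/(2k)$ indices, then this set, with the restriction of $\mathcal Q_s$, gives the second alternative. Assume otherwise, so that $|S_k|\ge|S|/2$.

*Step 2: choosing landmarks.* For each index of $S_k$, select an end $y$ with $|B(y,2kr)|\le v$. Some cell of $\mathcal Q$ contains the selected ends of at least $|S|/(2n)$ indices. Let $i^*$ be the largest of these indices, $y^*$ its selected end, and $I$ the set of the others.

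For $0\le s\le k$, let $Y_s$ be the set of ends in $B(y^*,2+(k-s)r)$ whose index belongs to $S_s$ and is less than $i^*$. Both ends of every $i\in I$ lie in $B(y^*,2)$, and hence in $Y_k$.

For $y\in Y_{s+1}$, the ball $B_s(y,r)$ has more than $v/D$ elements. By (4), it is contained in $B(y^*,2kr)$, which has at most $v$ elements. There are at most $2mk$ pairs $(s,y)$. A sample of $q$ independent uniform ends of $B(y^*,2kr)$ misses a given one of these balls with probability less than $e^{-q/D}\le1/(2mk)$. So some set $Z$ of at most $q$ ends meets all of them. Let $W=\operatorname{span}Z$.

*Step 3: expanding in the landmarks.* Put

$$
H_i=\operatorname{absconv}\{h_j:j<i\},\qquad\Omega_{s,i}=W+2rH_i+2^{-s}R\,\mathbb B.
$$

These sets are convex, symmetric, and increasing in $i$. We claim that every $y\in Y_s$ of index $i$ lies in $\Omega_{s,i}$. For $s=0$ this holds because $y\in R\mathbb B$.

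Assume the claim for some $s<k$, and let $y\in Y_{s+1}$ have index $i$. There is a walk in $(S_s,\mathcal Q_s)$ of at most $r$ steps from $y$ to some $z\in Z$, in which all ends after the first have index less than $i$. We write $y-z$ as the sum of the differences along this walk.

A step between the two ends of an index $j$ has $j<i$, and contributes $\pm h_j\in H_i$.

A step from an end $y'$ within its $\mathcal Q_s$-cell contributes an element of $\frac1{2r}K(y')$, where $K(y')$ is formed from the restriction of $\mathcal Q$ to $S_s$. Each end that generates $K(y')$ has an index in $S_s$ that is less than $i$, and shares a $\mathcal Q$-cell with $y'$. As $y'$ is reached in at most $r-1$ steps, such an end lies in $B(y,r)$, and hence in $Y_s$ by (4). By the induction hypothesis it lies in $\Omega_{s,i}$. Since $s<k$, we also have $\tau\le2^{-s}R$. Thus $K(y')\subset\Omega_{s,i}$.

Adding the contributions gives

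$$
y\in W+rH_i+\tfrac12\Omega_{s,i}=\Omega_{s+1,i},
$$

which proves the claim.

*Step 4: counting.* Apply the claim with $s=k$ to both ends of $i\in I$. Since $2^{-k}R\le\tau$, there is $w_i\in W$ with

$$
h_i-w_i\in4rH_i+2\tau\mathbb B.
$$

For $j\le i$, every element of $H_j$ has absolute value at most $\tau$ at $x_i$. Hence, for $i,j\in I$ with $j<i$,

$$
|w_i(x_i)|\ge1-6r\tau>14qr\tau,\qquad|w_j(x_i)|\le7r\tau,\qquad\|w_i\|_\infty\le12rR.
$$

Lemma B.1 with $\sigma=7r\tau$ gives $|I|\le q\log_2(12R/(7\tau))\le q(k+1)$. Therefore $|S|/(2n)\le|I|+1\le2qk$, which is the first alternative. □

**Proof of Theorem 3.4.** Put $G=(dL^2\log L)^{1/3}$, so that $\Lambda=e^{C_1G}$. Note that $L>2$ and $G\ge d^{1/3}$.

Suppose first that $\Lambda\ge e^{2L}$. Then $8NR\le\sqrt\Lambda$, and $d\le\Lambda^{1/4}$ for large $C_1$, so $2Nd\tau<1$. Lemma B.1, applied in the span of all the subspaces, gives $m\le Nd\log_2(2R\Lambda)\le N\Lambda$.

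Now let $\Lambda<e^{2L}$, and suppose that $m>N\Lambda$. Passing to a subsystem, assume $m=\lfloor N\Lambda\rfloor+1$. Then $2m<e^{3L}$ and $k\le5L$. For $C_1\ge2$ we also have $G<L$, that is, $d\log L<L$. Set

$$
J=\lceil L/G\rceil,\qquad D=e^{3L/J},\qquad q=\lceil D\log(2mk)\rceil,\qquad b=8dk.
$$

Then $D\le e^{3G}$, $dJ^2\log L\le4G$, and $\log b=\mathcal O(\log L)$. Consequently $20qk\,b^{3dJ^2}\le e^{C_0G}$, for an absolute constant $C_0$ that does not depend on $C_1$. Taking $C_1>C_0$ gives

$$
20qk\,b^{3dJ^2}<\Lambda.\tag{5}
$$

Let $r_j=(2k)^{J-j}$ and $v_j=2mD^{-j}$ for $0\le j\le J$. Assigning each end to one subspace that contains it gives an $(r_0,v_0)$-light configuration with $m$ indices and at most $N$ cells. Apply Lemma C.2 successively with $r=r_1,r_2,\dots$, continuing whenever the second alternative holds. Its hypothesis $20qr\tau<1$ follows from (5).

Each continuation divides our lower bound on the ratio of indices to cells by at most

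$$
2k\cdot4dk\,(8dr)^d\le b^{2+dJ}\le b^{3dJ}.
$$

Since $v_J<1$, no nonempty configuration is $(r_J,v_J)$-light. The first alternative must therefore occur within $J$ applications. It gives $m\le4qk\,b^{3dJ^2}N<N\Lambda$, a contradiction. □

### C.2. Independent Sequences

Call a sequence $(x_t,h_t)\in\mathcal X\times\mathcal{DF}$ *$\delta$-independent* if, for all $t$,

$$
|h_t(x_t)|>\delta\qquad\text{and}\qquad\sum_{s<t}h_t(x_s)^2\le h_t(x_t)^2.
$$

**Lemma C.3.** *Let $\mathcal F$ be $(N,d,\epsilon)$-linear, $u\in(0,1]$, and $\Gamma=\Gamma(N,d,u)$. If $\delta\ge\max\{u,\sqrt\Gamma\,\epsilon\}$, then every $\delta$-independent sequence has length at most $\Gamma N/2$.*

**Proof.** Take $\Lambda$ from Theorem 3.4 with $R=4/u$. We choose the constant $C$ so that $\Gamma\ge64\Lambda^3$, which gives $\delta\ge8\Lambda\epsilon$. If a nonempty sequence exists, then $\delta<2$, so $\epsilon\le1$.

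Join $t$ to $s<t$ when $|h_t(x_s)|>|h_t(x_t)|/(4\Lambda)$. Each $t$ has at most $16\Lambda^2$ earlier neighbors, so the resulting graph has a proper coloring with at most $17\Lambda^2$ colors.

Write $h_t=f_t-g_t$, and let $f_t',g_t'$ be $\epsilon$-approximations from the subspaces. Set

$$
a_t=\frac{2f_t'}{h_t(x_t)},\qquad b_t=\frac{2g_t'}{h_t(x_t)}.
$$

These vectors lie in the subspaces and in $R\mathbb B$. Their difference is within $4\epsilon/\delta\le1/(2\Lambda)$ of $2h_t/h_t(x_t)$. So $a_t-b_t$ is at least $1$ at $x_t$, and at most $1/\Lambda$ in absolute value at every earlier $x_s$ of the same color.

Each color class, read in reverse order, thus satisfies the hypotheses of Theorem 3.4. The total length is at most $17N\Lambda^3\le\Gamma N/2$. □

### C.3. Necessity of the Overhead

**Proof of Proposition 3.3.** For all integers $a,\gamma\ge3$, there is an $a$-regular graph of girth at least $\gamma$ on at most $4a^\gamma$ vertices (Erdős & Sachs, 1963). Take $a=4^g$ and $\gamma=2g+1$. The graph has $N=e^{\mathcal O(g^2)}$ vertices and $m=4^gN/2$ edges. Orient the edges arbitrarily, and let $\mathcal X$ be the edge set.

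Let $d=23g$. By Hoeffding's inequality for random signs and a union bound, $\mathbb R^d$ contains $4^g$ unit vectors with pairwise inner products at most $1/2$ in absolute value. At each vertex $w$, assign distinct vectors $\zeta_{w,e}$ from this family to the incident edges.

Fix an edge $e=(u,v)$. With $e$ deleted, the vertices within distance $g-1$ of $u$ induce a tree that does not contain $v$. Set $z_u^e=\zeta_{u,e}$. If $w'$ is a child of $w$ along $e'$, set

$$
z_{w'}^e=\langle z_w^e,\zeta_{w,e'}\rangle\,\zeta_{w',e'}.
$$

Put $z_w^e=0$ outside the tree. At depth $j$, the vector $z_w^e$ has norm at most $2^{-j}$.

Define $f_{w,e'}(e)=\langle z_w^e,\zeta_{w,e'}\rangle$. For fixed $w$, these functions lie in a subspace of dimension at most $d$. For $e'=(w,w')$, consider $f_{w,e'}(e)-f_{w',e'}(e)$. It equals $1$ if $e'=e$, and $0$ if $e'$ is an edge of the tree. Otherwise each endpoint of $e'$ is outside the tree or at depth $g-1$, and the difference is at most $2^{1-g}$ in absolute value. Thus

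$$
\|f_{w,e'}-f_{w',e'}-\mathbb 1_{e'}\|_\infty\le2^{1-g}.
$$

Let $\mathcal F$ consist of $\frac12f_{v,e}$ and $\frac12(f_{v,e}+\mathbb 1_e)$ over all edges $e=(u,v)$. This class is $(N,d,\epsilon)$-linear with $\epsilon=2^{-g}$, and $\mathcal{DF}$ contains every $\frac12\mathbb 1_e$. With $\epsilon_0=\epsilon^2/N=1/(2m)$, inequality (1) gives $\mathcal V^*\ge m/3=4^gN/6$, while $N+\epsilon^2/\epsilon_0=2N$. □

### C.4. Covers

**Proof of Theorem 3.5.** Let $0<V<\mathcal V^*(\mathcal F;\epsilon_0)$. For every $\rho$, some $h\in\mathcal{DF}$ has $\|h\|_\infty^2>V\epsilon_0$ and $\|h\|_\rho^2<\|h\|_\infty^2/V$. By compactness of the simplex, finitely many such functions suffice for all $\rho$. The minimax theorem gives a probability vector $\nu$ on these functions $h_e$ such that

$$
\sum_e\nu_e\frac{h_e(x)^2}{\|h_e\|_\infty^2}\le\frac1V\qquad\text{for all }x.
$$

Discard the indices with $\nu_e=0$.

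Let $\psi_1,\dots,\psi_N$ be the centers of the cover. Choose $u_e,v_e$ with $\|h_e-(\psi_{u_e}-\psi_{v_e})\|_\infty\le2\epsilon$. Give the edge $(u_e,v_e)$ conductance $\nu_e/\|h_e\|_\infty^2$, and let $\Pi$ be the projection of Appendix B.2.

For each $x$, the vector $g_x=(\sqrt{\nu_e}\,h_e(x)/\|h_e\|_\infty)_e$ has Euclidean norm at most $V^{-1/2}$. It differs from an element of the range of $\Pi$ by a vector $r_x$ with

$$
|r_x(e)|\le\eta\sqrt{\nu_e},\qquad\eta=\frac{2\epsilon}{\sqrt{V\epsilon_0}}.
$$

Hence $g_x=\Pi g_x+(I-\Pi)r_x$. Reading coordinate $e$ at a point $x$ that maximizes $|h_e|$ gives

$$
\sqrt{\nu_e}\le\sqrt{\Pi_{ee}/V}+\eta\Big(\sqrt{\nu_e}+\sum_{e'}|\Pi_{ee'}|\sqrt{\nu_{e'}}\Big).
$$

Multiply by $\sqrt{\nu_e}$ and sum over $e$. Cauchy–Schwarz and Lemma B.2 yield $1\le\sqrt{(N-1)/V}+\eta(1+2\log N)$. Multiply by $\sqrt V$ and let $V$ increase to $\mathcal V^*$. □

### C.5. Smooth Models

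The lower bounds use the following construction, which adapts the greedy construction of graphs of large girth.

**Lemma C.4.** *For every large integer $\kappa$, there is a $\beta$-smooth model with $p$ parameters on $m\ge\kappa^p/4$ points such that $\mathcal{DF}$ contains $\Delta\mathbb 1_x$ for every $x$, where $\Delta=\Theta(\kappa^{-\beta}\log\kappa)$.*

**Proof.** Let $\gamma=\min\{\beta,1\}$. Given a matching $M$ on $\{0,\dots,\kappa\}^p$, let $\operatorname{dist}_M$ be the shortest-path pseudometric on $\mathbb Z^p$ in which a move from $z$ to $z'$ costs $\|z-z'\|_\infty^\gamma$ and a move between matched points is free.

Fix $\lambda$ with $\sum_{z\ne0}e^{-\lambda\|z\|_\infty^\gamma}\le1/4$. A simple path has at most one free move at its start and at most one after each paid move. The sum of $e^{-\lambda\cdot\mathrm{cost}}$ over simple paths from a given point is therefore at most $2\sum_{j\ge0}2^{-j}=4$. Put $t=\lambda^{-1}\log(\kappa^p/8)$. For every matching, a ball of radius $t$ contains at most $4e^{\lambda t}=\kappa^p/2$ points.

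Start with the empty matching. While more than $\kappa^p/2$ grid points are unmatched, match two of them whose current distance exceeds $t$. This produces pairs $(z_i,z_i')$ for $i\in[m]$, with $m\ge\kappa^p/4$.

Let $M_i$ be the final matching with pair $i$ removed. Then $\operatorname{dist}_{M_i}(z_i,z_i')>t$. Otherwise pair $i$ lies on a simple cycle of cost at most $t$, and the last pair added to that cycle was at distance at most $t$ when it was added. Define

$$
\psi_i(z)=\min\{t,\operatorname{dist}_{M_i}(z,z_i)\}.
$$

Then $|\psi_i(z)-\psi_i(z')|\le\|z-z'\|_\infty^\gamma$. Moreover, $\psi_i(z_j')-\psi_i(z_j)$ equals $t$ for $j=i$ and $0$ for $j\ne i$.

Fix a smooth $\chi\ge0$, supported in $(-1,1)^p$, whose integer translates sum to one. The function $\Psi_i(y)=\sum_z\psi_i(z)\chi(y-z)$ interpolates $\psi_i$ and takes values in $[0,t]$. Its derivatives of positive order depend only on differences of $\psi_i$ at nearby lattice points, so those of orders $1,\dots,\ell+1$ are $\mathcal O(1)$.

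If $\beta>1$, the derivatives of order $\ell$ are thus bounded and Lipschitz, and hence $(\beta-\ell)$-Hölder with constant $\mathcal O(1)$. If $\beta\le1$, then $\Psi_i$ is $\beta$-Hölder with constant $\mathcal O(1)$: use the gradient bound at distances below one, and the bound on $\psi_i$ at larger distances.

For a small constant $c>0$, the formula $f_\theta(i)=c\kappa^{-\beta}\Psi_i(\kappa\theta)$ therefore defines a $\beta$-smooth model on $[m]$. It satisfies $f_{z_i'/\kappa}-f_{z_i/\kappa}=c\kappa^{-\beta}t\,\mathbb 1_i$. □

**Proof of Theorem 3.6.** Use (3) with $\kappa=\lceil\epsilon_0^{-1/(2\beta+p)}\rceil$. Then $N+\epsilon^2/\epsilon_0=\mathcal O(\kappa^p)$ and $L=\mathcal O(\log(1/\epsilon_0))$, so Theorem 3.2 gives the upper bound.

Next take $\kappa=\lceil(\log^2(1/\epsilon_0)/\epsilon_0)^{1/(2\beta+p)}\rceil$, for which $\kappa^{-2\beta}\log^2\kappa/\epsilon_0=\Theta(\kappa^p)$. Lemma C.4 and (1) give a model with $\mathcal V^*=\Omega(\kappa^p)$. If $\beta\le1$, every model is covered by $\kappa^p$ balls of radius $\kappa^{-\beta}$, and Theorem 3.5 gives the matching bound $\mathcal O(\kappa^p)$. □

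**Proof of Theorem 3.7.** An eluder sequence at scale $\delta$ is $\delta$-independent, so the first claim follows from Lemma C.3 with $u=\delta$.

For a smooth model, let $d=\binom{p+\ell}{p}$, and let $\Gamma_0$ be the maximum of $\Gamma(\kappa^p,d,\delta)$ over $\kappa\le\delta^{-2/\beta}$. Then $\log\Gamma_0=\mathcal O\big((\log^2(1/\delta)\log\log(1/\delta))^{1/3}\big)$. Choose $\kappa=\Theta((\sqrt{\Gamma_0}/\delta)^{1/\beta})$ so that the error in (3) is at most $\delta/\sqrt{\Gamma_0}$. For small $\delta$ we have $\kappa\le\delta^{-2/\beta}$. The first claim then gives $\mathrm{dimE}(\mathcal F;\delta)\le\Gamma_0\kappa^p\le\omega(\delta)\delta^{-p/\beta}$.

For the lower bound, apply Lemma C.4 with $\kappa=\lfloor c(\log(1/\delta)/\delta)^{1/\beta}\rfloor$, where $c$ is small enough that $\Delta>\delta$. The pairs $(x,\Delta\mathbb 1_x)$ form an eluder sequence. □

## D. Proofs from Section 4

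**Proof of Theorems 4.1 and 3.2.** For $1\le t\le T+1$, let

$$
\gamma_t=\max_x\sup_{h\in\mathcal{DF}}\frac{h(x)^2}{T\epsilon_0+\sum_{s<t}h(x_s)^2}.
$$

This sequence is nonincreasing, and $\mathcal V(\mathcal F,\rho_T;\epsilon_0)=T\gamma_{T+1}$.

Suppose that $\gamma_{T+1}>1$. Then for each $t\le T$ there is $h_t\in\mathcal{DF}$ with

$$
h_t(x_t)^2>T\epsilon_0+\sum_{s<t}h_t(x_s)^2.
$$

So $(x_t,h_t)_{t\le T}$ is $\delta$-independent for $\delta=\sqrt{T\epsilon_0}$. Writing $\Gamma=\Gamma(N,d,\epsilon_0)$, the choice of $T$ gives $\delta\ge\max\{\epsilon_0,\sqrt\Gamma\epsilon\}$ and $T>\Gamma N/2$. This contradicts Lemma C.3. Hence $\gamma_{T+1}\le1$, which proves both theorems. □

## E. Proofs from Section 5

**Proof of Theorems 5.1 and 5.2.** *Upper bounds.* By (3) and Theorem 4.1, each design that we use has F-condition number at most $V=n^{p/(2\beta+p)+o(1)}$ at $\epsilon_0=1/n$. The map $\theta\mapsto f_\theta$ is Hölder continuous in the uniform norm, so the net has polynomial size. Lemma B.3 gives $\mathbb E\|\widehat f-f^*\|_\rho^2=\mathcal O(\log n/n)$, where $\rho$ is the law of the queries. In regression,

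$$
\mathbb E\|\widehat f-f^*\|_\infty^2\le V\Big(\frac1n+\mathbb E\|\widehat f-f^*\|_\rho^2\Big)\le n^{-\frac{2\beta}{2\beta+p}+o(1)}.
$$

In contextual bandits, applying the design inequality for each context and averaging gives the same bound on $\mathbb E\max_a(\widehat f(z,a)-f^*(z,a))^2$. The suboptimality of $\widehat\pi$ at $z$ is at most $2\max_a|\widehat f(z,a)-f^*(z,a)|$. Jensen's inequality completes both upper bounds.

*Lower bounds.* We use the standard multi-armed argument. Let $\kappa=\lceil n^{1/(2\beta+p)}\rceil$ and $\mathcal X=\{1,\dots,\kappa\}^p$. With $\chi$ as in Lemma C.4, put

$$
f_\theta(x)=\Delta\,\chi(\kappa\theta-x),\qquad\Delta=c\kappa^{-\beta}.
$$

For a small constant $c\le1/2$, this model is $\beta$-smooth. It contains $0$ and every $\Delta\mathbb 1_x$. Let the responses take values in $\{-1,1\}$.

Fix a sequential procedure, and let $P_0$ and $P_x$ be its laws under these functions. Under $P_0$, at least half of the points are queried at most $2n/\kappa^p$ times in expectation. For each such point, the chain rule gives

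$$
\mathrm{KL}(P_0\,\|\,P_x)\le\frac{2n}{\kappa^p}\cdot\frac12\log\frac1{1-\Delta^2}\le\frac{2n\Delta^2}{\kappa^p}\le\frac12.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore has expected uniform error at least $\Delta/4$ under one of $P_0$ and $P_x$.

For bandits, one of these points $x$ is recommended with probability at most $2/\kappa^p$ under $P_0$. Under $P_x$, the expected suboptimality is then at least $\Delta(1/2-2/\kappa^p)$. Since $\Delta=\Theta(n^{-\beta/(2\beta+p)})$, both lower bounds follow. □
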